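# Exploring Prompt Forgetting in Extrapolating Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Zhong and Deng showed that attention behaves like a sliding window when the exponential of its Relative Positional Encoding (RPE) has a convergent series. They measured the window by the Theoretical Receptive Field (TRF). A sliding-window model sampled at positive temperature eventually forgets its prompt, and this paper asks whether a convergent RPE has the same effect. It does not, and the TRF locates the boundary. For transformers of any depth with locally Lipschitz blocks and a bounded Absolute Positional Encoding (APE), a TRF of $O(\epsilon^{-\gamma})$ with $\gamma<2$ forces forgetting in total variation. The exponent 2 is optimal in this class: one head with TRF at most $\epsilon^{-2-o(1)}$ and a purpose-built APE keeps a bit of the prompt forever with probability 0.99. Without any APE, a two-layer ReLU transformer does the same with a polynomial TRF of much larger exponent. Both examples use tuned real parameters.

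## 1 Introduction

Decaying RPEs such as ALiBi (Press et al. 2022) and Kerple (Chi et al. 2022) let a transformer score texts longer than those it was trained on. Qin, Zhong and Deng (2023) explained this by a series condition, under which attention is uniformly close to sliding-window attention. Their comparison is made on a given text. In generation the model reads its own output, so a small dependence on remote tokens can be written back into the text and amplified.

Existing work on long generations does not settle whether this happens. Finite-window models are ergodic Markov chains (Zekri et al. 2024). Blumer et al. (2026) study the long-run behaviour of attention driven by the empirical distribution of the whole history. Xiang (2026) bounds the effect of a prompt when the continuation is held fixed.

The closest results concern chains of infinite order. Square-summable dependence on the remote past gives uniqueness and loss of memory (Johansson and Öberg 2003; Gallesco, Gallo and Takahashi 2014). Bramson and Kalikow (1993) built a chain with permanent memory, and Berger,Hoffman and Sidoravicius (2018) showed that the power 2 is sharp. These examples use hard majority votes, in which one remote token can matter as much as its whole block. An attention head only averages, and the distinction is real: Dias and Friedli (2016) show, for their model, that a Lipschitz majority rule restores uniqueness however slowly the dependence decays. Hulse (2006) obtains non-uniqueness with summable single-token influences, but we know of no polynomial rate in that setting. The chain of Hammond and Sheffield (2013) has permanent memory at polynomial rates, but it copies without error, which a softmax with bounded logits cannot do.

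We first transfer the square-summability criterion to deep transformers, where it becomes an integral test on the TRF. That step adapts a known argument. The main results are two constructions in which averaging alone sustains a memory, although every token has probability bounded below at every step. With an APE, the first reaches the exponent of the integral test. The second needs no APE. It rests on a result of separate interest: a logistic autoregression with polynomially decaying coefficients can be tuned to a critical point of infinite susceptibility.

## 2 Preliminary

### Softmax attention with RPE

The vocabulary is finite. Position $i$ starts as a token embedding plus an APE vector $\mathbf p_i$, where $\sup_i\|\mathbf p_i\|<\infty$. The model is *RPE-only* if all $\mathbf p_i=0$.

Finitely many layers follow. Each is either a locally Lipschitz position-wise map, or multi-head causal attention with a residual connection. This covers feed-forward networks and layer normalization with a positive stabilizing constant. A head computes

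$$\mathbf o_i=\frac{\sum_{s\le i}b_{i-s}\exp(\mathbf q_i^\top\mathbf k_s/\sqrt d)\,\mathbf v_s}{\sum_{s\le i}b_{i-s}\exp(\mathbf q_i^\top\mathbf k_s/\sqrt d)},$$

where $b_t$ is the exponential of its RPE. We require $b_0>0$ and allow $b_t=0$ for $t\geq1$, as in a sliding-window mask. Heads may have different RPEs. The last state gives the logits, and the next token is sampled from their softmax.

By induction over layers, all states are bounded. Hence $\|\mathbf q\|,\|\mathbf k\|,\|\mathbf v\|\le l$ for some $l$, as Qin et al. assume, and every token always has probability at least some $c>0$.

### Theoretical receptive field

We assume throughout the condition of Qin et al.: $B=\sum_tb_t<\infty$ for every head. Write $B_i=\sum_{t<i}b_t$ and

$$T(j)=\max_{\text{heads}}\frac1B\sum_{t\ge j}b_t,\qquad n_{\rm the}(\epsilon)=\min\{j:T(j)<\epsilon\}.$$

Thus $n_{\rm the}$ is the largest TRF among the heads.

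### Definition of prompt forgetting

For prompts $u,u'$ of the same length, generate both continuations forever and discard the prompt and the first $n$ generated tokens. Let $D_n(u,u')$ be the total variation distance between the laws of what remains.

**Definition 2.1.** The model *forgets* if $\sup_{u,u'}D_n(u,u')\to0$ as $n\to\infty$. It *remembers forever* if some $u,u'$ satisfy $D_n(u,u')\ge0.98$ for all $n$.

## 3 Prompt Forgetting Exploration

### The hypothesis

The analogy with sliding windows suggests the following statement.

**Hypothesis 3.1.** A transformer with convergent RPEs forgets.

We prove it under a second series condition, and then disprove it in general.

### The condition

Let $L\ge1$ be the number of attention layers.

**Lemma 3.2.** If two texts of equal length agree on their last $Ln+1$ tokens, with $n\ge1$, then their logits differ by at most $CT(n)$, where $C$ depends only on the model.

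*Proof.* In each head, lags $t\ge n$ receive total attention at most $e^{2l^2}BT(n)/b_0$. Restricting the head to a window of $n$ positions therefore changes its output by $O(T(n))$. The restricted head is Lipschitz in the maximum norm of its inputs, uniformly in $n$, because softmax is Lipschitz from $\ell^\infty$ to $\ell^1$.

Let $\Delta_r$ be the largest difference of states after $r$ attention layers, over the last $(L-r)n+1$ positions. Then $\Delta_0=0$ and $\Delta_r\le C'(\Delta_{r-1}+T(n))$, which proves the claim. ∎

**Theorem 3.3.** The model forgets if

$$\sum_{j\ge0}T(j)^2=2\int_0^1\epsilon\,n_{\rm the}(\epsilon)\,d\epsilon<\infty.\tag{1}$$

In particular, it forgets if $n_{\rm the}(\epsilon)=O(\epsilon^{-\gamma})$ for some $\gamma<2$.

*Proof.* The identity holds because $n_{\rm the}(\epsilon)$ counts the $j\ge0$ with $T(j)\ge\epsilon$.

Logits that differ by at most $\Delta$ give softmax distributions at relative entropy at most $\Delta^2/2$. Suppose that two texts agree on their last $N>L$ tokens. By Lemma 3.2 and the chain rule, their infinite continuations have relative entropy at most

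$$\eta_N=C^2\sum_{j\ge N}T(\lfloor (j-1)/L\rfloor)^2,$$

and $\eta_N\to0$ by (1).

Generate from $u$ and $u'$ independently, in blocks of $N$ tokens. Each pair of blocks agrees with conditional probability at least $c^N$. After the first agreement, use a maximal coupling. Pinsker's inequality gives

$$D_n(u,u')\le(1-c^N)^{\lfloor n/N\rfloor}+\sqrt{\eta_N/2}.$$

Let $n\to\infty$ and then $N\to\infty$. ∎

### Two new RPEs

The first construction shows that the exponent in Theorem 3.3 cannot be raised.

**Theorem 3.4.** There is a transformer with two tokens, one attention head, finite ReLU and gated-linear blocks, and a bounded APE, which remembers forever and satisfies

$$b_t\le t^{-3/2+o(1)},\qquad n_{\rm the}(\epsilon)\le\epsilon^{-2-o(1)}.$$

Its APE serves as a schedule. The second construction shows that Hypothesis 3.1 fails at a polynomial TRF even when no schedule is supplied.

**Theorem 3.5.** There is an RPE-only transformer with 32 tokens, two attention layers and finite ReLU blocks, which remembers forever and satisfies $n_{\rm the}(\epsilon)=O(\epsilon^{-10^4})$.

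In both cases there are two prompts and a sequence of tests on ever later blocks of text. With probability at least 0.99, all the tests identify the prompt correctly. This implies $D_n\ge0.98$ for every $n$.

## 4 Validation

The claims concern infinite texts, so we validate them by proof.

**Setting.** Let $\sigma$ be the logistic function. Given a kernel $K_n\ge0$ for $n\ge1$ and fields $h_t$, the *$K$-chain* is

$$x_t=\mathbf 1\Big\{U_t\le\sigma\Big(h_t+\sum_{n\ge1}K_nx_{t-n}\Big)\Big\},$$

where the $U_t$ are independent and uniform on $[0,1]$. With the $U_t$ fixed, the chain is nondecreasing in its past, its fields and its kernel.

All our heads have zero queries. Such a head with RPE $b_m=K_{m+1}$ outputs $B_{t-1}^{-1}\sum_{s<t}K_{t-s}\mathbf v_s$ at position $t-1$.

Both constructions proceed scale by scale, as Bramson and Kalikow's does. The use of a position-dependent hierarchy to store a bit also recalls Tsirelson (1978).

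### Validating the first RPE

The idea is to put two amplifiers in series. The first detects a weak field by averaging many independent trials. The second turns that average back into a large change in token frequencies.

**Parameters.** Start from $\theta_0=n_0=\omega_0=1$, and for $k\ge0$ set

$$\rho_k=4^{-k-2},\quad G_k=2^{k^2},\quad\delta_k=\frac{\rho_k}{4G_k},\quad M_k=\frac1{\rho_k\delta_k^2},\quad N_k=2M_kn_k,$$

$$\theta_{k+1}=\theta_k/G_k,\qquad n_{k+1}=3N_k,\qquad\omega_{k+1}=2M_k\omega_k.$$

Let $K_1=1$, let $K_n=\kappa_k:=2\theta_k/(\rho_k\omega_k)$ for $N_k<n\le3N_k$, and let $K_n=0$ otherwise.

We have $\omega_k=3^{-k}n_k$, $\theta_k=2^{-k^3/3+O(k^2)}$ and $n_k=2^{2k^3/3+O(k^2)}$. Therefore $K_n\le n^{-3/2+o(1)}$ and $T(j)\le j^{-1/2+o(1)}$, as required.

A *circuit* is a set of active sites with biases $u_t$. Under a constant field $h$, an active site $t$ has logit

$$h+u_t+\sum_{s<t,\ s\text{ active}}K_{t-s}x_s.$$

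The *output* of the circuit is the average of its active tokens. Its expectation is nondecreasing in $h$.

**Lemma 4.1.** For every $k$ there is a circuit $\mathcal C_k$ with $\omega_k$ active sites in $[1,n_k]$ whose expected output $\mu_k$ satisfies $\mu_k(\theta_k)-\mu_k(0)\ge\rho_k$. The biases are bounded uniformly in $k$.

*Proof.* Let $\mathcal C_0$ be one site with bias zero. Then $\sigma(1)-\sigma(0)>\rho_0$.

Given $\mathcal C_k$, a *row* consists of $M_k$ copies of it, each followed by $n_k$ inactive sites. A row has length $N_k$. Lags between different copies lie in $(n_k,N_k]$, where $K$ vanishes. So under a constant field $h$ the copies are independent. By Chebyshev's inequality, the output $Y$ of the row satisfies

$$\Pr(|Y-\mu_k(h)|\ge\delta_k)\le\rho_k/4.\tag{2}$$

Split $[0,\theta_k]$ into $G_k$ equal intervals. On one of them, say $[v,v+\theta_{k+1}]$, the function $\mu_k$ increases by at least $4\delta_k$. Let $m$ be the mean of its two endpoint values, and put $\Lambda_k=\kappa_kM_k\omega_k$. Note that $\Lambda_k\delta_k\ge\theta_k$.

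Form $\mathcal C_{k+1}$ from two rows. The first occupies $(0,N_k]$ and has additional bias $v$. The second occupies $(2N_k,3N_k]$ and has additional bias $-\Lambda_km$. Every lag between the rows has weight $\kappa_k$. If the first row outputs $Y$, the second therefore feels the constant field $h+\Lambda_k(Y-m)$.

By (2), this field is at least $\theta_k$ when $h=\theta_{k+1}$, and at most $0$ when $h=0$, each time with probability at least $1-\rho_k/4$. Between these two values of $h$, the expected output of the second row thus increases by at least $\rho_k/2$. That of the first row does not decrease. Averaging the rows gives $\rho_k/4=\rho_{k+1}$.

Each level adds at most $\Lambda_k$ in absolute value to any bias, and $\Lambda_k=2^{-k^3/3+O(k^2)}$ is summable. ∎

*Proof of Theorem 3.4.* For each $k\ge0$, place one row of copies of $\mathcal C_k$ in $(2N_k,3N_k]$, and make all other sites inactive. Let $Y_k$ be its output and put $m_k=(\mu_k(0)+\mu_k(\theta_k))/2$. For $k\ge1$, give this row the additional bias $-\kappa_k\omega_km_{k-1}/2$, which is bounded in $k$.

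Every earlier active site acts on row $k$ with weight $\kappa_k$. Row $k-1$ has $\omega_k/2$ active sites, and the rows before it have at most $\omega_{k-1}$ in total. So row $k$ feels the constant field

$$\frac{\theta_k}{\rho_k}\,(Y_{k-1}-m_{k-1}+e),\qquad0\le e\le\frac1{M_{k-1}}\le\frac{\rho_{k-1}}4=\rho_k.$$

Call row $k$ *high* if $Y_k\ge m_k+\rho_k/4$, and *low* if $Y_k\le m_k-\rho_k/4$. A high row $k-1$ produces a field at least $\theta_k$, and a low one produces a field at most $0$. By (2) and Lemma 4.1, row $k$ then has the same state as row $k-1$, except with probability $\rho_k/4$.

The all-one prompt of length $n_1$ makes row 0 high, and the all-zero prompt makes it low. The probability that the state is ever lost is at most $\sum_{k\ge1}\rho_k/4<0.01$.

To implement the chain, take $b_m=K_{m+1}$. Let the APE at position $t$ contain the activity bit $A_t$, the next bias $u_{t+1}$ (zero at inactive sites), and $B_t$. Use the value $\mathrm{ReLU}(x_t+A_t-1)=A_tx_t$. One gated unit then forms the logit $u_{t+1}+B_to_t$ for the token 1, and the token 0 has logit zero. ∎

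### Validating the second RPE

Without an APE we need an amplifier that is available at all times. For a kernel of finite range and a constant field $h$, the chain is a finite ergodic Markov chain. Let $R(h)$ be its stationary mean.

Call the kernel *$g$-mixing* if its range is at most $g$ and the following holds for every constant field: two chains with arbitrary pasts and common uniforms differ after $t$ steps with probability at most $2e^{-t/g}$.

**Proposition 4.2.** For every sufficiently large integer $g_0$, with $g_{k+1}=g_k^{60}$, there are a field $h_c$ and a kernel $K\ge0$ with $K_1=0$ that have the following properties. For each $k\ge0$, let $K^{(k+1)}$ be the restriction of $K$ to lags at most $2g_k^{50}$, and let $R_{k+1}$ be its stationary mean. Then:

1. $K^{(k+1)}$ is $g_{k+1}$-mixing.
2. $\sum_{n>2g_k^{50}}K_n\le24g_k^{-8}$. Consequently $\sum_{n\ge m}K_n=O(m^{-1/375})$.
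3. $R_{k+1}(h_c+g_k^{-6})-R_{k+1}(h_c)\ge g_k^{-5}/20$.

The proof is in Appendix A. It says that a field of size $g_k^{-6}$ is amplified by a factor of order $g_k$, in time polynomial in $g_k$. We pass a bit back and forth between two pairs of such chains.

*Proof of Theorem 3.5.* A token consists of five bits $(w,x^0,\tilde x^0,x^1,\tilde x^1)$. They are sampled independently given the past, which a softmax does when its logits are linear in the bits. The bit $w$ is a fair coin. Put $\iota_s=|w_s-w_{s-1}|$.

For $j\ge1$, let $N_j=8^j$ and $S_j=(16N_j,17N_j]$, and put $\eta=10^{-4}$. For $e\in\{0,1\}$, let $a^e(s)=N_j^{-\eta}$ if $s\in S_j$ with $j\equiv e\pmod2$, and let $a^e(s)=0$ otherwise.

**First layer.** This layer reads the position from the softmax denominator. Separate the downward and upward jumps of $a^e$ to write $a^e=a^+-a^-$, where $a^\pm$ are nonnegative, nonincreasing and $O(t^{-\eta})$.

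For each sign, take two RPEs with the same partial sums $B_t=1/(1+a^\pm(t))$ for $t\ge2$. In one let $(b_0,b_1)=(2B_2/3,B_2/3)$, and in the other exchange these two weights. Both have tails $O(t^{-\eta})$.

With values $w$, the two outputs at $t\ge2$ differ by $B_2(w_t-w_{t-1})/(3B_t)$. Taking the absolute value and rescaling gives $\iota_t(1+a^\pm(t))$. Subtracting the results for the two signs gives $\iota_ta^e(t)$. At $t=1$ the same operations give zero.

For a bit $x$ and $0\le a\le1$ we have $ax=\mathrm{ReLU}(a+x-1)$. So a finite ReLU network computes

$$v^e_t=a^e(t)\,\iota_t\,(x^e_t-\tilde x^e_t).$$

**Second layer.** One head has $b_0=1$ and $b_m=K_{m+1}$ for $m\ge1$, and reads the four $x$-bits. Multiply its output by $B$ and subtract the current bit. For each of the four sequences this gives $\sum_nK_nx_{t-n}+r_t$, where $0\le r_t\le\sum_{n\ge t}K_n$.

A second head reads $v^0$ and $v^1$. Its kernel is $K'_1=1$, $K'_n=N_j^{-1-\eta}$ for $13N_j<n\le15N_j$, and zero otherwise. Let $\phi^e_t$ be its output from $v^{1-e}$ at position $t-1$. The logits of $x^e_t$ and $\tilde x^e_t$ are

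$$h_c+\sum_nK_nx^e_{t-n}+r_t+\phi^e_t,\qquad h_c+\sum_nK_n\tilde x^e_{t-n}+\tilde r_t-\phi^e_t.$$

Every head has tails $O(m^{-\eta})$, which gives the stated TRF.

**The relay.** For $j\equiv e$, put $Z_j=\sum_{s\in S_j}\iota_s(x^e_s-\tilde x^e_s)$. Let $t\in S_j$. Its lags to $S_{j-1}$ lie in $(13N_j,15N_j]$. Its lags to all older blocks lie in $(15N_j,17N_j]$, where $K'=0$. Hence

$$\phi^e_t=c_tN_j^{-1-\eta}N_{j-1}^{-\eta}Z_{j-1},\qquad c_t\ge1\Big/\sum_nK'_n.\tag{3}$$

For large $j$, choose $k$ with $g_k^{80}\le N_j<g_{k+1}^{80}$, and write $\gamma_j=g_k$. Then $\gamma_j\ge N_j^{1/4800}$. Let $\mathcal E_j$ be the event $Z_j\ge N_j\gamma_j^{-5}/80$.

We have $\gamma_{j-1}\le\gamma_j$ and $2\eta<1/4800$. So for large $j$, (3) gives $\phi^e_t\ge\gamma_j^{-6}$ throughout $S_j$ on the event $\mathcal E_{j-1}$. The terms $r_t,\tilde r_t$ and the contribution of $K-K^{(k+1)}$ each lie in $[0,24\gamma_j^{-8}]$.

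Start two $K^{(k+1)}$-chains at the beginning of $S_j$, using the pasts and uniforms of $x^e$ and $\tilde x^e$. Give them the fields $h_c+\gamma_j^{-6}$ and $h_c$ respectively. On $S_j$, the first lies below $x^e$ and the second lies above $\tilde x^e$. If $V_s$ is their difference, then $Z_j\ge\sum_{s\in S_j}\iota_sV_s$.

Let $\Delta\ge\gamma_j^{-5}/20$ be the difference of their stationary means. By mixing, the conditional mean of $V_s-\Delta$ given the history $m$ steps earlier is at most $4e^{-m/g_{k+1}}$ in absolute value. The $\iota_s$ are independent fair bits, independent of $V$. Therefore, conditionally on the text before $S_j$,

$$\mathbb E\Big(\sum_{s\in S_j}\iota_sV_s-\tfrac12N_j\Delta\Big)^2\le CN_j\gamma_j^{60}.$$

By Chebyshev's inequality, on $\mathcal E_{j-1}$ the event $\mathcal E_j$ fails with conditional probability at most $C'\gamma_j^{70}/N_j\le C'N_j^{-1/8}$. These bounds are summable.

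Fix a large $j_0$. Take the prompt of length $17N_{j_0}$ in which $w$ alternates, $x^0=x^1=1$ and $\tilde x^0=\tilde x^1=0$. It satisfies $\mathcal E_{j_0}$, so with probability at least 0.99 every later $Z_j$ is positive. Exchanging the $x$-bits and $\tilde x$-bits is a symmetry of the sampling rule that reverses the sign of every $Z_j$. This gives the second prompt. ∎

## 5 Conclusion

A convergent RPE makes each prediction nearly local, but it does not make generation forget. Among transformers with locally Lipschitz blocks and a bounded APE, the critical growth of the TRF is $\epsilon^{-2}$, up to a factor $\epsilon^{o(1)}$. For RPE-only transformers we have shown that the critical exponent is finite, but have only placed it between $2$ and $10^4$. Its exact value remains open, as does the endpoint $n_{\rm the}\asymp\epsilon^{-2}$. The examples limit what can be deduced from a TRF. They do not show that training finds such models.

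## Appendix A: The critical chain

Let $K$ be $g$-mixing, where $g$ is an integer larger than a suitable absolute constant, and put $\ell=g^2$. Let $F(\mathbf h,p)$ be the mean of $x_\ell$ given the past $p$ and the fields $\mathbf h\in\mathbb R^\ell$. Define

$$f(z)=F(z\mathbf1,\mathbf0),\qquad\chi=\max f',\qquad H=\{z:f'(z)\ge(1-1/g)\chi\}.$$

Mixing gives $|f-R|\le2e^{-g}$.

With $\zeta_i=x_i-\sigma(\text{logit}_i)$, differentiation of the likelihood gives

$$\partial_iF=\mathbb E[x_\ell\zeta_i],\qquad\partial_i\partial_jF=\mathbb E\big[x_\ell(\zeta_i\zeta_j-\mathbf 1_{i=j}\,\sigma'(\text{logit}_i))\big].$$

Together with monotonicity, this shows that $0\le\partial_iF\le1$, $|\partial_i\partial_jF|\le1$ and $|f''|\le g^4$. Since $f'$ is also nonnegative and integrable, it vanishes at infinity. So $H$ is nonempty and compact.

Assume $\chi\ge1/4$. We add a long-range feedback that is just below critical:

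$$G=g^8,\quad n=g^{50},\quad J=\frac{1-1/G}{\chi}\le4,\quad K^+=K+\frac Jn\mathbf 1_{(n,2n]},\quad g^+=g^{60}.$$

A superscript $+$ denotes the objects associated with $K^+$ and $g^+$.

**Lemma A.1.**

(a) $K^+$ is $g^+$-mixing.

(b) $\chi^+\ge G\chi/3$.

(c) If $h\in H^+$, then $[h,h+J]$ meets $H$, and $R^+(h+\frac34g^{-6})-R^+(h)\ge g^{-5}/20$.

*Proof.* **Slowly varying fields.** The function $\psi(z)=F(z\mathbf1,p)-f(z)$ satisfies $|\psi|\le2e^{-g}$ and $|\psi''|\le2g^4$. Landau's inequality $\|\psi'\|_\infty^2\le4\|\psi\|_\infty\|\psi''\|_\infty$ gives $|\psi'|\le4g^2e^{-g/2}$. Thus, whenever $\|\mathbf h-z\mathbf1\|_\infty\le4\ell/n$, we have for every $p$

$$|F(\mathbf h,p)-f(z)|\le g^{-40},\qquad\sum_i\partial_iF(\mathbf h,p)\le f'(z)+g^{-40}.\tag{4}$$

The $K^+$-chain with field $h$ is the $K$-chain with field $z_t=h+JA_t$, where $A_t=n^{-1}\sum_{n<m\le2n}x_{t-m}$. The vector $\mathbf z_t=(z_{t-\ell+1},\dots,z_t)$ is known at time $t-\ell$ and lies within $4\ell/n$ of $z_t\mathbf1$. Hence the conditional mean of $x_t$ given the history up to time $t-\ell$ is $F(\mathbf z_t,p_t)$, where $p_t$ lists the last $g$ tokens of that history.

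**Mixing.** We use a block version of Dobrushin's contraction argument. Couple two chains $x\ge x'$ with fields $h\ge h'$. By (4) and the mean value theorem,

$$F(\mathbf z_t,p_t)-F(\mathbf z'_t,p'_t)\le\Big(\max_{[z'_t,z_t]}f'+g^{-40}\Big)\|\mathbf z_t-\mathbf z'_t\|_\infty+2g^{-40}\mathbf 1_{p_t\ne p'_t}.\tag{5}$$

Put $d_t=\mathbb E(x_t-x'_t)$ and $\bar d_t=\max_{t-3n\le s<t}d_s$. The windows that define $\mathbf z_t$ cover at most $n+\ell$ sites, so

$$\mathbb E\|\mathbf z_t-\mathbf z'_t\|_\infty\le h-h'+J(1+\ell/n)\bar d_t,\qquad\Pr(p_t\ne p'_t)\le g\bar d_t.\tag{6}$$

For $h=h'$ and $t\ge\ell$, these bounds give $d_t\le(1-\frac1{2G})\bar d_t$. Therefore

$$d_t\le\Big(1-\frac1{2G}\Big)^{\lfloor t/(3n)\rfloor}\le2e^{-t/g^+}.$$

Any two pasts lie between the all-zero and all-one pasts, which proves (a).

**The stationary mean.** The map $z\mapsto z-Jf(z)$ is a bijection of $\mathbb R$ with derivative at least $1/G$. Let $z(h)$ be its inverse, and put $y(h)=f(z(h))$, so that $z(h)=h+Jy(h)$. We claim that the stationary $K^+$-chain satisfies

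$$\Pr(|A_t-y(h)|>g^{-13})\le e^{-g}.\tag{7}$$

Along each residue class modulo $\ell$, the variables $x_s-F(\mathbf z_s,p_s)$ are martingale differences bounded by 1. By Azuma's inequality, their average over $n$ consecutive sites exceeds $g^{-22}$ in absolute value with probability at most $2\ell e^{-g^4/2}$. With probability at least $1-e^{-g}$, this happens nowhere in $[t-2nGg,t]$.

On that event, (4) gives, for each $r$ whose window lies in this interval,

$$|A_r-y(h)|\le2g^{-22}+(1-1/G)\max_{r-2n\le s<r}|A_s-y(h)|.$$

Iterating $Gg$ times gives $|A_t-y(h)|\le2g^{-14}+e^{-g}$, which proves (7). In particular,

$$|R^+-y|\le2g^{-13},\qquad|f^+-y|\le3g^{-13}.\tag{8}$$

**The gain.** Let $z$ maximize $f'$, and put $\delta=g^{-12}/4$. On $[z,z+\delta]$ we have $f'\ge(1-1/G)\chi$. The corresponding increments of $y$ and $h$ satisfy

$$\Delta y\ge(1-1/G)\chi\delta,\qquad0<\Delta h=\delta-J\Delta y\le2\delta/G.$$

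By (8), $f^+$ increases by at least $2\chi\delta/3$ over this range of $h$. This proves (b).

**The location of the gain.** We show that $h\in H^+$ implies $z(h)\in H$. Suppose that $z(h)\notin H$, and put $\delta=(g^+)^{-4}$. Take a stationary ordered coupling of the chains with fields $h+\delta$ and $h$, and let $d=R^+(h+\delta)-R^+(h)$.

By (7), both $z_t$ and $z'_t$ lie within $5g^{-13}$ of $z(h)$, except with probability $2e^{-g}$. In that case the maximum in (5) is at most $(1-1/g)\chi+5g^{-9}$. On the exceptional event, bound the left side of (5) by 1. Taking expectations and using (6) gives

$$d\le\chi\delta+\Big(1-\frac1{2g}\Big)d+2e^{-g},\qquad\text{so}\qquad d\le3g\chi\delta.$$

Since $|f^+-R^+|\le2e^{-g^+}$ and $|(f^+)''|\le(g^+)^4$, it follows that $(f^+)'(h)\le3g\chi+2<\chi^+/2$. Thus $h\notin H^+$.

Now let $h\in H^+$. Then $z(h)\in H\cap[h,h+J]$. With $\delta=g^{-5}/4$, we have $f'\ge(1-2/g)\chi$ on $[z(h),z(h)+\delta]$. The corresponding increments satisfy $\Delta y\ge g^{-5}/17$ and $\Delta h\le3\delta/g=\frac34g^{-6}$. Together with (8) and the monotonicity of $R^+$, this proves (c). ∎

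*Proof of Proposition 4.2.* Start with $K^{(0)}=0$, for which $f=\sigma$ and $\chi_0=1/4$. Apply Lemma A.1 repeatedly. Let $J_k$ be the mass added in passing from $K^{(k)}$ to $K^{(k+1)}$, and let $K$ be the limit. Part (a) gives property 1.

By (b), $\chi_{k+1}\ge g_k^8\chi_k/3$. Hence $E_k=\sum_{i\ge k}J_i$ satisfies $E_{k+1}\le24g_k^{-8}$. Since $g_{k+1}^{50}=g_k^{3000}$, this gives property 2.

By (c), the nonempty compact sets $H_k+[-E_k,0]$ are nested. Choose $h_c$ in their intersection. For each $k$, some $h\in H_{k+1}$ lies in $[h_c,h_c+24g_k^{-8}]$. Applying (c) at this $h$ and using monotonicity gives property 3. ∎

## Appendix B: Examples

**ALiBi, Kerple-power, Type 1 and Type 2.** The Type 1 RPE of Qin et al. has $b_t\asymp t^{-2}$, so $T(j)\asymp1/j$. The other three decay faster than every power. All satisfy (1), so every transformer of Section 2 built from them forgets, whatever its depth and weights.

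**Logarithmic biases.** Consider transformers whose heads all have bias $-\alpha\ln(1+t)+o(1)$, with $\alpha>1$. If $\alpha>3/2$, they all forget, by Theorem 3.3.

If $\alpha<3/2$, one with a bounded APE remembers forever. To see this, take $K$ from Theorem 3.4 and use two heads with weights $(1+t)^{-\alpha}$ and $(1+t)^{-\alpha}+K_{t+1}$. Multiply each output by its partial sum, supplied by the APE, and subtract. This recovers the chain of that theorem.

The construction uses the $o(1)$ term. It leaves open the exact Kerple-log RPE with $1<\alpha\le3/2$.
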